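# What Does Layer Exchange Explore? Sharp Escape Barriers for Decentralized Layer-wise Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Layer-wise Fusion (DecFus) exchanges some layers between clients and averages the rest, with the aim of escaping poor local minima. We ask which minima exchange escapes, and at what cost. For $N$ clients that take noisy gradient steps and swap $q$ layers on a connected graph, we show that the small-step limit is a Langevin diffusion on the mean loss of all $N^q$ hybrid models. Its relaxation time at noise level $\varepsilon$ is $\exp((D_N+o(1))/\varepsilon)$. We prove that $D_N$ is bounded in $N$ exactly when every open sublevel set of the loss becomes connected once a single exchanged layer is allowed to jump. Otherwise $D_N$ is linear in $N$, as it is under averaging. We also determine how far exchange can lower a barrier that survives these jumps. Between equally good minima, the smallest possible factor is $(1+o(1))\sqrt{2/(\pi q)}$. Toward a better minimum it is exponentially small in $q$, and we find the exact rate. Finally, exchange amplifies the preference for minima that are flat within layers, while similarity-based grouping preserves any exchange group it is given.

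## 1. Introduction

Decentralized Federated Learning (DFL) usually combines neighboring models by averaging. Averaging $N$ clients divides the variance of their noise by $N$. This helps near a good solution, but it multiplies by $N$ the exponent of the time needed to leave a bad one.

DecFus (Yang et al., 2026) divides the layers into an averaging group and an exchange group. It treats the first as exploitation and the second as exploration, and it reports gains on image benchmarks. However, its theorem bounds the disagreement between clients and does not address escape. The analysis of its centralized predecessor FedMR (Hu et al., 2024) assumes strong convexity, so there is nothing to escape from.

This leaves a basic question: *given the exchange group, which barriers of the loss remain?* We answer it for exchange by pairwise swaps, with Gaussian gradient noise, in the limit of small steps and then small noise. The contributions are as follows.

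- **Hybrid Loss:** We identify the function that layer-wise fusion descends. It does not depend on the graph or on a preference for swapping dissimilar layers (Theorem 5.3).

- **Escape Dichotomy:** We define the *jump depth* $h$ of a loss and prove $\beta Nh\le D_N\le Nh+O(1)$, where $\beta>0$ does not depend on $N$. Exchange therefore removes the factor $N$ if and only if $h=0$ (Theorem 5.5).

- **Sharp Barrier Reduction:** We find the best possible $\beta$ as the number of exchanged layers grows (Theorems 5.6 and 6.1). We also show that exchange can divide the barrier of a lone client by $N^{q-1}$, and by no more (Theorems 5.5 and 6.2).

- **Flatness and Grouping:** We compute which global minimum is selected, and show that similarity ranking confirms whichever grouping is in use (Propositions 5.7 and 5.8).

## 2. Preliminaries and Related Work

There are $N\ge2$ clients on a connected graph $\mathcal G$. A model $\theta=(\theta_1,\dots,\theta_R)$ has layers $\theta_r\in\mathbb R^{d_r}$. Client $i$ has loss $f_i$, and $f=\frac1N\sum_i f_i$. The layers are divided into an averaging group $\mathcal P$ and an exchange group $\mathcal Q$, with $q=|\mathcal Q|$. All clients start from the same model, and round $t$ has three steps.

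- *Local training:* With independent standard Gaussian vectors $\xi_i^t$,
$$\theta_i^{t+1/2}=\theta_i^t-\eta\nabla f_i(\theta_i^t)+\sqrt{2\eta\varepsilon}\,\xi_i^t. \tag{1}$$

- *Layer averaging:* For $r\in\mathcal P$, set $\theta_{i,r}^{t+1}=\sum_j w_{ij}\theta_{j,r}^{t+1/2}$.

- *Layer exchange:* Draw a fresh matching of $\mathcal G$ from a fixed distribution. Independently for each matched pair $\{i,j\}$ and each $r\in\mathcal Q$, swap layer $r$ with probability $p_r(\theta_{i,r}^{t+1/2},\theta_{j,r}^{t+1/2})$.

This is an instance of the unified aggregation of Yang et al. (2026, Eqs. 11–12). It uses swaps, as does the exchange matrix displayed in their convergence analysis (their Eq. 19). Their Eq. 10 instead copies layers in one direction, which can duplicate or discard them. Our results do not cover that rule.

For a function $U$, the *height* of a path is the maximum of $U$ along it. Let $H(x,x')$ be the infimum of the heights of continuous paths from $x$ to $x'$. For a global minimizer $x^*$, the *critical depth* is
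$$D(U)=\sup_x\,[H(x,x^*)-U(x)]. \tag{2}$$

We use the following classical result (Holley et al., 1989; on $\mathbb R^n$, Jacquot, 1992, and Miclo, 1992). Suppose $U$ is a positive multiple of $|x|^2$ plus a smooth bounded function with bounded first and second derivatives. Then the relaxation time (inverse spectral gap) $t_{\rm rel}$ of $dX=-\nabla U(X)\,ds+\sqrt{2\varepsilon}\,dB$ satisfies
$$\lim_{\varepsilon\to0}\varepsilon\log t_{\rm rel}=D(U). \tag{3}$$

### 2.1. Related Work

FedMR shuffles layers at a server and argues heuristically that this favors flat minima (Hu et al., 2024). WASH shuffles individual weights and finds empirically that the models stay in one basin (Fournier et al., 2024). Mosaic Learning analyzes convergence and consensus when model fragments are gossiped separately (Biswas et al., 2026). To our knowledge, the escape barriers of these schemes have not been characterized.

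Several ideas come from other fields. That recombination rewards average performance over combinations is the mixability principle of population genetics (Livnat et al., 2008; Chastain et al., 2014). The closest precedent for our question is the two-locus analysis of valley crossing under recombination by Weissman et al. (2010). Our bounds apply to general smooth landscapes with any number of layers. Baldassi et al. (2016) amplify flatness using replicas with an explicit attraction, which swaps do not have.

Our lower bound rests on vertex isoperimetry in product spaces, whose extremal theory is due to Harper (1966; 1999). We derive the two estimates we need by induction on coordinates, in the manner of Talagrand (1995) and Bobkov (1997). Our contribution here is the reduction of escape barriers to these estimates, together with losses that attain them.

## 3. Motivation

Averaged layers must cross a barrier together, whereas exchanged layers survive as separate copies. This suggests two questions.

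- When can the copies cross one at a time?
- When they cannot, how cheaply can they cross together?

For the first question, suppose that replacing a single exchanged layer lowers the loss. Its copies can then move in succession, and each completed move is an improvement. The cost is that of moving one copy, whatever $N$ is.

For the second question, take two layers with values 0 and 1. Let the loss be 0 when they agree and 1 otherwise. Every sequence of single-layer replacements from $(0,0)$ to $(1,1)$ meets loss 1. If instead a fraction $p$ of the copies of each layer has moved, a randomly assembled model has mean loss $2p(1-p)\le1/2$. The population pays about $N/2$, because only half of the assembled models lie on the barrier. In general, the cost is governed by how small that fraction can be kept, which is an isoperimetric problem.

## 4. Methodology

### 4.1. The Hybrid Loss

Label the copies of each layer $r\in\mathcal Q$ as $x_{1,r},\dots,x_{N,r}$, and let the labels follow the copies through the swaps. Let $y$ be the client mean of the averaged layers, and put $X=(\sqrt N y,x)$.

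Each $\mathbf k\in[N]^{\mathcal Q}$ defines a *hybrid* $\theta[\mathbf k]$, with averaged layers $y$ and exchanged layers $x_{k_r,r}$. Define
$$U_N(X)=N^{1-q}\sum_{\mathbf k}f(\theta[\mathbf k]),\qquad D_N=D(U_N). \tag{4}$$

Write $\hat\theta$ for the *consensus state* in which every hybrid equals $\theta$. Then $U_N(\hat\theta)=Nf(\theta)$, and $\hat\theta^*$ minimizes $U_N$ whenever $\theta^*$ minimizes $f$. Pure averaging has $D_N=N\,D(f)$, while a lone client training on $f$ has depth $D(f)$. When $N$ varies, we keep $f$ fixed.

### 4.2. Jump Depth

A *$\mathcal Q$-path* is a finite concatenation of continuous paths and jumps, where a jump replaces one layer in $\mathcal Q$ by any value. Only the endpoints of a jump count toward the height. Let $H_{\mathcal Q}$ be the resulting minimax height for $f$. Fix a global minimizer $\theta^*$ and define the *jump depth*
$$h=\sup_\theta\,[H_{\mathcal Q}(\theta,\theta^*)-f(\theta)]. \tag{5}$$
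Concatenating paths through $\theta^*$ gives
$$H_{\mathcal Q}(\theta,\theta')\le\max\{f(\theta),f(\theta')\}+h, \tag{6}$$
so $h$ does not depend on the choice of $\theta^*$. Under Assumption 5.1 below, the supremum is attained at some *deepest trap* $u$ (Appendix A.1.3). We write $a=f(u)-f(\theta^*)$ for its excess loss.

### 4.3. The Isoperimetric Factor

For a subset $A$ of a product of $q$ finite sets, let $A^+$ be the set of points that differ from some point of $A$ in at most one coordinate. Define
$$J_q(w)=\inf\{\nu(A^+):\nu(A)\ge w\},\qquad \beta_q(\rho)=\sup_{0<w<1}\,[J_q(w)-(1+\rho)w]. \tag{7}$$
The infimum is over all such spaces, product probability measures $\nu$, and sets $A$.

## 5. Escape Analysis

This section states the main results. The proofs are in the Appendix.

**Assumption 5.1** (Bounded loss with weight decay). $f_i(\theta)=\frac\mu2|\theta|^2+g_i(\theta)$, where $\mu>0$ and $g_i$ is smooth and bounded, with bounded first and second derivatives. We write $g=\frac1N\sum_i g_i$ and $\omega=\sup g-\inf g$.

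**Assumption 5.2** (Communication). The matrix $W=[w_{ij}]$ is doubly stochastic, with $\|W-\mathbf 1\mathbf 1^\top/N\|_2<1$. Every edge is matched with positive probability. Each $p_r$ is symmetric and Lipschitz, with values in $[p_0,1-p_0]$ for some $p_0>0$.

**Remark 1.** The clients may have different losses, and $p_r$ may increase with the dissimilarity of the two layers.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, as $\eta\to0$, the process $s\mapsto X^{\lfloor s/\eta\rfloor}$ converges in law, uniformly on bounded intervals, to the solution of*
$$dX=-\nabla U_N(X)\,ds+\sqrt{2\varepsilon}\,dB. \tag{8}$$
*By (3), this diffusion has relaxation time $\exp((D_N+o(1))/\varepsilon)$ as $\varepsilon\to0$.*

To bound $D_N$ we need two estimates. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Lemma 5.4.**

*(i) Let $c_1=2$ and $c_{q+1}=c_qe^{-c_q^2/8}$. Then $J_q(\Phi(z))\ge\Phi(z+c_q)$ for all real $z$.*

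*(ii) For $\lambda>1$ and $\alpha>0$, let $K$ be the supremum of $\mathbb EZ^{1+\alpha}/(\mathbb EZ)^{1+\alpha}$ over random variables with values in $[1,\lambda]$. Then $J_q(w)\ge\lambda w-K^q(\lambda w)^{1+\alpha}$.*

Taking $\lambda>1+\rho$ and $w$ small in (ii) shows that $\beta_q(\rho)>0$ for every $\rho\ge0$.

**Theorem 5.5** (Escape dichotomy). *Under Assumption 5.1, for all $N\ge2$ and $q\ge1$,*
$$\max\big\{N^{1-q}D(f),\;Nh\,\beta_q(a/h)\big\}\;\le\;D_N\;\le\;Nh+\omega, \tag{9}$$
*where the second term of the maximum is read as 0 if $h=0$. Hence $D_N\le\omega$ for every $N$ if $h=0$, and $D_N=\Theta(N)$ otherwise.*

**Remark 2.** By (5) and (6), $h=0$ exactly when any two points of any set $\{f<\ell\}$ are joined by a $\mathcal Q$-path inside that set. If $f$ is convex in each exchanged layer, then every jump can be replaced by a segment, so $h=D(f)$. For such a loss with $D(f)>0$, exchange leaves the exponent linear in $N$.

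**Theorem 5.6** (Sharp barrier reduction). *As $q\to\infty$,*
$$\beta_q(0)=(1+o(1))\sqrt{\frac{2}{\pi q}},\qquad \beta_q(\rho)=e^{-qI(\rho)+o(q)}\quad\text{for fixed }\rho>0, \tag{10}$$
*where*
$$I(\rho)=\frac{\log(1+\rho)}{\rho}-1-\log\frac{\log(1+\rho)}{\rho}.$$
*Both asymptotics are attained by the barrier per client of the losses in Theorem 6.1.*

**Remark 3.** For a lone client, a given barrier costs the same however deep the minimum behind it is. Under exchange, a better destination can reduce the cost by a factor exponential in $q$. The hybrids that have already arrived offset the loss of those still on the barrier.

The last two results use Assumptions 5.1 and 5.2.

**Proposition 5.7** (Flatness). *Suppose that $f$ has finitely many global minimizers, all nondegenerate, and that no two differ only in a single exchanged layer. As $\varepsilon\to0$, the stationary law of (8) concentrates on their consensus states. The limiting mass of $\hat\theta$ is proportional to*
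$$\big(\det\nabla^2f(\theta)\big)^{-1/2}\prod_{r\in\mathcal Q}\big(\det\nabla^2_{rr}f(\theta)\big)^{-(N-1)/2}. \tag{11}$$

**Remark 4.** Pure averaging gives only the first factor. For large $N$, exchange selects the minimizers of $\sum_{r\in\mathcal Q}\log\det\nabla^2_{rr}f$ among the global minima. Since the limiting states are consensus states, a final averaging step loses nothing in this limit.

DecFus scores layer $r$ at client $i$ by its smallest cosine similarity with a neighbor's layer $r$, and exchanges the layers with the lowest scores.

**Proposition 5.8** (Every grouping confirms itself). *Let all $d_r\ge3$, and fix any partition into nonempty groups $\mathcal P,\mathcal Q$ and any $0<s_0<s_1$. With probability tending to 1 as $\eta\to0$, the $q$ lowest-scoring layers are exactly $\mathcal Q$, at every client and in every round $t\in[s_0/\eta,s_1/\eta]$.*

**Remark 5.** Turning on the similarity rule at time $s_0$, with group size $q$, therefore leaves the run unchanged up to time $s_1$ with probability tending to 1. This supports our use of a fixed $\mathcal Q$. It also shows that on this time scale the rule keeps a group with $h>0$ even when another group has $h=0$.

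## 6. Extremal Examples

In both examples all layers are scalar and exchanged, and all clients have the same loss.

### 6.1. Walls That Block Jumps

The first example resembles the Hamming-weight spike of Farhi et al. (2002). For $1\le k<q$ and $Y_p\sim\mathrm{Bin}(q,p)$, put
$$b_{q,k}(\rho)=\max_{0\le p\le1}\,[\Pr(Y_p=k)-\rho\Pr(Y_p>k)].$$

**Theorem 6.1.** *For $\rho\ge0$ and $0<\delta<1/4$, there is a loss satisfying Assumption 5.1 with $|h-1|\le\delta$, $|a-\rho|\le2\delta$, and*
$$D_N\le N\big(b_{q,k}(\rho)+\delta\big)+q(1+\rho)\quad\text{for all }N.$$
*Moreover, $\min_k b_{q,k}(\rho)$ has the same asymptotics (10) as $\beta_q(\rho)$.*

### 6.2. Thin Walls

**Theorem 6.2.** *For all $N\ge2$, $q\ge1$ and $\delta\in(0,1)$, there is a loss satisfying Assumption 5.1 with $D(f)\ge1-\delta$ and $D_N\le N^{1-q}+\delta$.*

The first lower bound in (9) is thus also sharp. On this loss, averaging has exponent about $N$, a lone client about 1, and exchange about $N^{1-q}$. The gain arises because the hybrids cross the wall one at a time.

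## 7. Conclusion

Layer swaps remove the factor $N$ from the escape exponent exactly when jumps of single exchanged layers connect the sublevel sets of the loss. For the remaining barriers, the largest possible gain is of order $\sqrt q$ between equal minima and exponential in $q$ toward a better one. These statements concern isotropic noise, with $\eta\to0$ before $\varepsilon\to0$. One-directional copying, minibatch noise and bounds uniform in the step size remain open.

# A. Appendix

We first prove the barrier bounds, then their sharpness, and finally the diffusion limit and its consequences.

## A.1. Proof of Theorem 5.5

### A.1.1. Idea of the Proof

For the upper bound, we move one copy at a time. For the lower bound, we observe that a uniformly random hybrid has independent layers. No single jump leads from the trap to the rest of its sublevel set, so isoperimetry forces a definite fraction of the hybrids onto the barrier at some moment.

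### A.1.2. Proof of Lemma 5.4

Both parts use induction on $q$. We may assume that all points have positive mass and that $A$ is nonempty. Let $A_v$ be the section of $A$ with last coordinate $v$. Let $V$ be its measure, viewed as a random variable, and let $m=\max V$. Then $\mathbb EV=\nu(A)$. The section of $A^+$ at $v$ contains $(A_v)^+$ and every $A_{v'}$, so its measure is at least
$$\max\{J_{q-1}(V),\,m\}. \tag{12}$$

**Part (ii).** For $q=0$ the space is a single point, and the claim follows from $z-z^{1+\alpha}\le1$ for $z\ge0$.

For the inductive step, let $w\le\nu(A)$. Put $Z=\max\{V,m/\lambda\}$ and $\tau=w/\mathbb EZ\le1$. We claim that (12) is at least
$$\lambda\tau Z-K^{q-1}(\lambda\tau Z)^{1+\alpha}.$$
If $Z=V$, this follows from $J_{q-1}(V)\ge J_{q-1}(\tau V)$ and the inductive hypothesis. Otherwise it follows from $m=\lambda Z\ge\lambda\tau Z$. Since $Z\in[m/\lambda,m]$, we have $\mathbb EZ^{1+\alpha}\le K(\mathbb EZ)^{1+\alpha}$. Taking expectations proves (ii).

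**Part (i).** For $q=1$, the set $A^+$ is the whole space. The same holds whenever $m=1$, so assume $q\ge2$ and $m=\Phi(z)<1$.

Put $c=c_{q-1}$ and $\Gamma(v)=\Phi(\Phi^{-1}(v)+c)$. This function is increasing and concave, because $\Gamma'(\Phi(x))=e^{-cx-c^2/2}$. Let $Z=\max\{V,\Phi(z-c)\}$. By induction, (12) is at least $\Gamma(Z)$.

Since $Z\in[\Phi(z-c),\Phi(z)]$, there is $p\in[0,1]$ such that
$$M(x)=p\,\Phi(x)+(1-p)\,\Phi(x-c)$$
satisfies $M(z)=\mathbb EZ\ge\nu(A)$. Concavity gives $\nu(A^+)\ge\mathbb E\Gamma(Z)\ge M(z+c)$. It therefore suffices to prove
$$(\Phi^{-1}\circ M)'\ge e^{-c^2/8} \tag{13}$$
and to integrate over $[z,z+c]$. Bounds of this type for Gaussian mixtures appear in Mikulincer and Shenfeld (2023). Here is a direct proof.

Fix $\zeta$, and let $L$ be the affine function that agrees with $\varphi\circ\Phi^{-1}$ at $\Phi(\zeta-c)$ and $\Phi(\zeta)$. Then $M'(\zeta)=L(M(\zeta))$. So (13) holds at $\zeta$ if
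$$\psi(x)=\log\frac{L(\Phi(x))}{\varphi(x)}\ge-\frac{c^2}8\quad\text{on }[\zeta-c,\zeta].$$
The function $\psi$ vanishes at both endpoints and satisfies $\psi'=x+L'e^{-\psi}$, where $L'$ is constant. Hence $\psi''=1$ at every critical point. There is thus exactly one critical point, a minimum with some value $-m_0$.

For $v\in(-m_0,0]$, let $x_-<x_+$ be the solutions of $\psi=v$, and put $d(v)=x_+-x_-$. The formula for $\psi'$ gives $\psi'(x_+)+|\psi'(x_-)|=d(v)$. Therefore
$$d'(v)=\frac1{\psi'(x_+)}+\frac1{|\psi'(x_-)|}\ge\frac4{d(v)}.$$
Integrating $(d^2)'\ge8$ gives $c^2=d(0)^2\ge8m_0$, as required. ∎

### A.1.3. Detailed Proof of Theorem 5.5

**A deepest trap exists.** Prepending a segment to a path shows that $|H_{\mathcal Q}(\theta,\theta^*)-H_{\mathcal Q}(\theta',\theta^*)|$ is at most the oscillation of $f$ on $[\theta,\theta']$. So the expression in (5) is continuous. Outside the ball of radius $\sup|\nabla g|/\mu$, moving radially inward decreases $f$, and hence cannot decrease that expression. The supremum is therefore attained in this ball.

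**Moving one copy.** As a function of a single copy $x_{k,r}$, the potential $U_N$ is a constant, plus $\frac\mu2|x_{k,r}|^2$, plus an average of values of $g$. By convexity of the quadratic term, moving this copy along a segment has height at most $\omega$ above the larger endpoint value.

**Rounding to consensus.** With all other layers fixed, $U_N=\sum_kF(x_{k,r})$, where $F(v)$ is the mean loss of the hybrids after layer $r$ is set to $v$. Move the copies of layer $r$, one at a time, to the copy with the smallest $F$. No completed move increases $U_N$. Doing this for each $r\in\mathcal Q$ shows that
$$\text{every }X\text{ is joined, at height at most }U_N(X)+\omega,\text{ to some }\hat\theta\text{ with }Nf(\theta)\le U_N(X). \tag{14}$$

**Upper bound.** Starting from this $\theta$, take a $\mathcal Q$-path to $\theta^*$ of height at most $f(\theta)+h+\delta$. Follow its continuous pieces through consensus states, and perform each jump one copy at a time. After each completed move, $U_N/N$ is a convex combination of the losses at the two ends of the jump. The whole path from $X$ thus has height at most $U_N(X)+N(h+\delta)+\omega$. Let $\delta\to0$.

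**Isoperimetric lower bound.** Suppose $h>0$, and put $\ell=f(u)+h=H_{\mathcal Q}(u,\theta^*)$. Let $S$ be the set of points joined to $u$ by a $\mathcal Q$-path inside $\{f<\ell\}$, and let $S'=\{f<\ell\}\setminus S$. Both sets are open, $\theta^*\in S'$, and no jump joins $S$ to $S'$. Every $\theta\in S$ has $H_{\mathcal Q}(\theta,\theta^*)\ge\ell$, and so $f(\theta)\ge\ell-h=f(u)$.

Take any continuous path $(X_s)_{0\le s\le1}$ from $\hat u$ to $\hat\theta^*$. Let $\nu_s$ be the law of a uniformly random hybrid of $X_s$. For $w\in(0,1)$, consider
$$\{s:\nu_s(S)>1-J_q(w)\}\quad\text{and}\quad\{s:\nu_s(S')>w\}.$$
These sets are open in $[0,1]$, since $S,S'$ are open and the finitely many hybrids move continuously. The first contains 0 and the second contains 1. They are disjoint: for $A=\{\mathbf k:\theta[\mathbf k]\in S'\}$, no index in $A^+$ gives a hybrid in $S$.

Because $[0,1]$ is connected, some $s$ belongs to neither set. The difference $f-f(u)$ is at least 0 on $S$, at least $-a$ on $S'$, and at least $h$ elsewhere. At this $s$,
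$$\frac{U_N(X_s)-U_N(\hat u)}N\ge h\big(1-\nu_s(S)\big)-(h+a)\nu_s(S')\ge hJ_q(w)-(h+a)w.$$
The path and $w$ were arbitrary, so $D_N\ge Nh\,\beta_q(a/h)$.

**Single-hybrid lower bound.** If $D(f)>0$, define $u$ and $S$ as above but without jumps. On a path from $\hat u$ to $\hat\theta^*$, stop when a hybrid first leaves $S$. All hybrids then lie in the closure of $S$ and have loss at least $f(u)$. One lies on its boundary and has loss at least $f(u)+D(f)$. By (4), $U_N$ has risen by at least $N^{1-q}D(f)$. ∎

## A.2. Proofs of Theorems 5.6, 6.1 and 6.2

### A.2.1. The Loss in Theorem 6.1

Let $\kappa$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $G$ be smooth, with
$$G=\rho\ \text{ on }(-\infty,k-\tfrac34],\qquad G=1+\rho\ \text{ on }[k-\tfrac12,k+\tfrac12],\qquad G=0\ \text{ on }[k+\tfrac34,\infty),$$
and monotone on the two remaining intervals. Put
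$$\Sigma(\theta)=\sum_r\kappa(\theta_r),\qquad f(\theta)=G(\Sigma(\theta))+\delta|\theta|^2/q.$$

Call $\theta$ *left* if $\Sigma(\theta)<k$, and *right* otherwise. Along the segment from a left point to the corner $\mathbf 0$, or from a right point to the corner $\mathbf 1$, the term $G(\Sigma)$ does not increase. So every $\theta$ reaches its corner at height at most $f(\theta)+\delta$. If $\theta$ and $\theta^*$ are on opposite sides, then one of them is left, and hence $f(\theta)\ge\rho$.

**The values of $h$ and $a$.** The segment between the corners has height at most $1+\rho+\delta$. Hence $H_{\mathcal Q}(\theta,\theta^*)$ is at most $f(\theta)+\delta$ if the two points are on the same side, and at most $\max\{f(\theta),1+\rho\}+\delta$ otherwise. This gives $h\le1+\delta$.

A jump changes $\Sigma$ by at most 1, so every $\mathcal Q$-path between the corners has height at least $1+\rho$. The corners have losses $\rho$ and $\delta$, so (6) gives $h\ge1-\delta$. It follows that $u$ is on the side opposite $\theta^*$, with $\rho\le f(u)\le\rho+2\delta$. Since $0\le f(\theta^*)\le\delta$, we obtain $|a-\rho|\le2\delta$.

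**The bound on $D_N$.** Join the consensus states of the corners in stages $j=0,\dots,N-1$. In stage $j$, copy $j+1$ of every layer moves from 0 to 1. At the start of this stage, the mean of $G(\Sigma)$ over the hybrids is
$$\rho+\Pr(Y_{j/N}=k)-\rho\Pr(Y_{j/N}>k)\le\rho+b_{q,k}(\rho).$$
At most a fraction $q/N$ of the hybrids use a moving copy. The crossing therefore has height at most $N(\rho+b_{q,k}(\rho)+\delta)+q(1+\rho)$.

From any $X$, apply (14), move to the corner, cross if necessary, and move to $\hat\theta^*$. A crossing is needed only if $U_N(X)\ge Nf(\theta)\ge N\rho$. Since $\omega=1+\rho$ and $b_{q,k}(\rho)\ge0$, the stated bound on $D_N$ follows.

The function $\beta_q$ is 1-Lipschitz by (7). Combining this bound with (9), and letting $N\to\infty$ and then $\delta\to0$, gives
$$\beta_q(\rho)\le\min_k b_{q,k}(\rho). \tag{15}$$
To finish Theorems 5.6 and 6.1, it remains to bound the left side from below and the right side from above.

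### A.2.2. Matching Asymptotics

**The case $\rho=0$.** The sequence $c_q$ decreases to 0, and
$$c_{q+1}^{-2}-c_q^{-2}=c_q^{-2}\big(e^{c_q^2/4}-1\big)\to\tfrac14.$$
Hence $c_q\sim2/\sqrt q$, and Lemma 5.4(i) gives
$$\beta_q(0)\ge\Phi(c_q/2)-\Phi(-c_q/2)\sim\sqrt{2/(\pi q)}.$$
For $k=\lfloor q/2\rfloor$, Stirling's formula gives $b_{q,k}(0)=\binom qk(k/q)^k(1-k/q)^{q-k}\sim\sqrt{2/(\pi q)}$.

**A formula for $I$.** Let $\rho>0$ and $x(p)=(1+\rho)p/(1+\rho p)$. Write $\mathrm{KL}$ for Bernoulli relative entropy. With $v=1/(1+\rho p)$ and $t=\log(1+\rho)/\rho$,
$$\mathrm{KL}(x(p)\|p)=x(p)\log(1+\rho)-\log(1+\rho p)=(1+\rho)t(1-v)+\log v.$$
This is maximized at $v=1/((1+\rho)t)$. Since $1/(1+\rho)<t<1$, the maximizer corresponds to some $p^*\in(0,1)$, and
$$\max_p\mathrm{KL}(x(p)\|p)=t-1-\log t=I(\rho). \tag{16}$$
The same extremal quantity occurs for bounded-range privacy mechanisms (Dong et al., 2020).

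**Lower bound for $\rho>0$.** Fix $\lambda>1+\rho$ and $\alpha>0$. In Lemma 5.4(ii), choose $w$ so that $\lambda K^q(\lambda w)^\alpha=(\lambda-1-\rho)/2$. Then $w<1$ and
$$\beta_q(\rho)\ge\tfrac12(\lambda-1-\rho)\,w=CK^{-q/\alpha},$$
where $C>0$ does not depend on $q$. By convexity, the supremum defining $K$ may be restricted to variables with values in $\{1,\lambda\}$:
$$K=\max_p\frac{1-p+p\lambda^{1+\alpha}}{(1-p+p\lambda)^{1+\alpha}}.$$
Expanding the logarithm at $\alpha=0$, uniformly in $p$, and using (16) gives $\alpha^{-1}\log K\to I(\lambda-1)$. Letting $\alpha\downarrow0$ and then $\lambda\downarrow1+\rho$ yields $\liminf_q q^{-1}\log\beta_q(\rho)\ge-I(\rho)$.

**Upper bound for $\rho>0$.** Put $x^*=x(p^*)$ and $k=\lfloor qx^*\rfloor$, and fix $p_1\in(p^*,x^*)$. Since $\frac{p^*(1-x^*)}{(1-p^*)x^*}=\frac1{1+\rho}$, we can choose $\gamma$ with
$$\frac1{1+\rho}<\gamma<\frac{p_1(1-x^*)}{(1-p_1)x^*}.$$
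Choose $n$ with $\sum_{j=1}^n\gamma^j\ge1/\rho$. For large $q$, all $p\ge p_1$ and all $j\le n$, the ratio of consecutive binomial probabilities gives $\Pr(Y_p=k+j)\ge\gamma^j\Pr(Y_p=k)$. For these $p$, the expression defining $b_{q,k}(\rho)$ is at most 0.

For $p\le p_1$ and large $q$, the Chernoff bound gives $\Pr(Y_p=k)\le e^{-q\,\mathrm{KL}(k/q\|p_1)}$. Letting $q\to\infty$ and then $p_1\downarrow p^*$ yields $\limsup_q q^{-1}\log b_{q,k}(\rho)\le-I(\rho)$. With (15), this proves both theorems. ∎

### A.2.3. Proof of Theorem 6.2

Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$ and zero outside $(-1,1)$, with $\chi(0)=1$. For a small $\iota>0$, put
$$f(\theta)=\chi\Big(\sum_r\theta_r/\iota\Big)+\tfrac12|\theta|^2.$$
The points $\pm(\iota/q)\mathbf 1$ have loss at most $\iota^2$, and every continuous path between them has height at least 1. So $D(f)\ge1-\iota^2$.

Here $U_N(X)=N^{1-q}\sum_{\mathbf k}\chi(\sigma_{\mathbf k}(X)/\iota)+\frac12|X|^2$, where $\sigma_{\mathbf k}(X)=\sum_rx_{k_r,r}$. The hyperplanes $\{\sigma_{\mathbf k}=0\}$ are distinct and divide the space into finitely many open cones. Choose a base point in each cone, inside the ball $\{|X|^2<\delta\}$. Join the base points by polygonal paths in this ball that avoid all pairwise intersections of the hyperplanes. This is possible because those intersections have codimension two.

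By compactness, we can take $\iota\le\sqrt\delta$ so small that:

- every $|\sigma_{\mathbf k}|$ is at least $\iota$ at every base point;
- at each point of the chosen paths, at most one $|\sigma_{\mathbf k}|$ is below $\iota$.

These paths then have height at most $N^{1-q}+\delta$.

Any $X$ lies in the closure of some cone. On the segment from $X$ to the base point of that cone, $|\sigma_{\mathbf k}|\ge\min\{|\sigma_{\mathbf k}(X)|,\iota\}$ for every $\mathbf k$. No $\chi$ term exceeds its initial value, so this segment has height at most $U_N(X)+\delta$. The same applies to a global minimizer $X^*$. Hence $H(X,X^*)\le\max\{U_N(X),N^{1-q}\}+\delta$. Since $U_N\ge0$, the claim follows. ∎

## A.3. Proof of Theorem 5.3

The argument is a discrete form of the averaging principle (Khasminskii, 1968). Fix a horizon $t\le s_1/\eta$. Constants below do not depend on $\eta$.

**Averaged layers.** Let $e^t$ collect the deviations of the averaged layers from $y^t$. In each round, $e^t$ is multiplied by $1-\eta\mu$, receives an increment $O(\eta+\sqrt\eta\,|\xi^t|)$, and is contracted by $W$. Therefore $\max_t|e^t|\le C(\eta+\sqrt\eta\max_t|\xi^t|)$, which tends to 0 in $L^1$.

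**The drift.** Let $\pi^t\in(S_N)^{\mathcal Q}$ record which client holds each copy. It is determined before $\xi^t$ is drawn, so the noises acting on $X$ form an i.i.d. standard Gaussian sequence $\tilde\xi^t$.

Under a uniformly random assignment, each client holds a uniformly random hybrid, up to the error $e^t$. A given copy has a uniformly random holder, and the indices of that holder's other copies are uniform and independent of the holder. The drift of $X$, averaged over assignments, is therefore $-\nabla U_N$. Thus
$$X^{t+1}=X^t-\eta\nabla U_N(X^t)+\eta\Delta(X^t,\pi^t)+O(\eta|e^t|)+\sqrt{2\eta\varepsilon}\,\tilde\xi^t, \tag{17}$$
where $\Delta(X,\cdot)$ has mean zero under the uniform law. The function $\Delta$ is Lipschitz in $X$. It is bounded because weight decay does not depend on $\pi$.

**Mixing of assignments.** Freeze $X$ and consider the resulting Markov chain on assignments. A matched pair holds the same unordered pair of copies before and after a swap. Since $p_r$ is symmetric, the transition matrix is symmetric.

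The chain stays put, and performs any specified single swap along an edge, with probabilities bounded below uniformly in $X$. Edge transpositions generate $S_N$. The chain is therefore within $C\vartheta^n$ of uniform after $n$ steps, for some $\vartheta<1$ independent of $X$.

**The fluctuations vanish.** The drift has linear growth, so $\mathbb E|X^t|^2$ is bounded on the horizon. Hence $\mathbb E|X^{t+j}-X^t|\le C_n\sqrt\eta$ for $j\le n$. Run the chain frozen at $X^t$ with the same matchings and the same uniform variables for the swap decisions. As $p_r$ is Lipschitz, it agrees with the true assignments for $n$ rounds, except with probability at most $C_n\sqrt\eta$. With $\Delta_t=\Delta(X^t,\pi^t)$ and $\mathcal F_t$ the history before round $t$,
$$\mathbb E\big|\mathbb E[\Delta_{t+n}\mid\mathcal F_t]\big|\le C\vartheta^n+C_n\sqrt\eta.$$
Split the terms $\Delta_{t+n}-\mathbb E[\Delta_{t+n}\mid\mathcal F_t]$ according to $t$ modulo $n$. This gives $n$ bounded martingale difference sequences, and Doob's inequality yields
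$$\mathbb E\max_t\Big|\eta\sum_{j<t}\Delta_j\Big|\le C\vartheta^n+C_n\sqrt\eta.$$
Letting $\eta\to0$ and then $n\to\infty$ shows that the left side tends to 0.

Since $\nabla U_N$ is Lipschitz, Gronwall's inequality shows that (17) is uniformly close in probability to the Euler–Maruyama scheme for (8) driven by $\tilde\xi^t$. That scheme converges to (8). ∎

## A.4. Proofs of Propositions 5.7 and 5.8

**Proposition 5.7.** A state minimizes $U_N$ exactly when all its hybrids minimize $f$. Two distinct copies of a layer would give two minimizers that differ only in that layer. So the minimizers of $U_N$ are the stated consensus states.

Perturb such a state by adding $m_{\mathcal P}$ to $y$ and $m_r+v_{k,r}$ to $x_{k,r}$, where $\sum_kv_{k,r}=0$. The perturbation of $X$ has squared norm $N|m|^2+\sum_{k,r}|v_{k,r}|^2$. The indices of a random hybrid are independent, so all cross terms involving $v$ vanish, and the Hessian form of $U_N$ is
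$$N\,m^\top\nabla^2f(\theta)\,m+\sum_{r\in\mathcal Q}\sum_kv_{k,r}^\top\nabla^2_{rr}f(\theta)\,v_{k,r}.$$
This form is positive definite, with determinant $\det\nabla^2f(\theta)\prod_{r\in\mathcal Q}(\det\nabla^2_{rr}f(\theta))^{N-1}$. The stationary density of (8) is proportional to $e^{-U_N/\varepsilon}$, so Laplace's method gives (11). ∎

**Proposition 5.8.** Consider the states in which two copies of an exchanged layer are linearly dependent, or in which $y_r=0$ for some $r\in\mathcal P$. Since $d_r\ge3$, these states form a finite union of smooth submanifolds of codimension at least two. Brownian motion almost surely avoids such a set at all positive times. By Girsanov's theorem for drifts of linear growth, so does (8).

On $[s_0,s_1]$, the cosines between distinct copies are therefore almost surely bounded away from 1, and the norms of the copies and of the $y_r$ are bounded away from 0. By Theorem 5.3, for every $\delta'>0$ there is $\delta>0$ such that, for small $\eta$, the discrete process satisfies these bounds with margin $\delta$ with probability at least $1-\delta'$.

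On this event, every exchanged layer has score at most $1-\delta$. For $r\in\mathcal P$, Appendix A.3 and (1) give $\max_{i,t}|\theta_{i,r}^{t+1/2}-y_r^t|\to0$ in probability. The scores of the averaged layers thus tend uniformly to 1 in probability. Since $\delta'$ was arbitrary, the claim follows. ∎
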